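# A Sharp Threshold for LASSO Estimation of Two Spatial Weight Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lam and Souza [2014] estimate the global and the local weight matrix of a spatial panel by the LASSO and the adaptive LASSO, allowing $o(N)$ non-zero weights among $N$ units. We determine how far their LASSO can be pushed on random networks. Each matrix has density $p$ and weights of order $1/N$, which are nonnegative or have symmetric signs shared by the two matrices. There is one i.i.d. Gaussian covariate, the noise variance is $o(N^{-2})$, and $T/N\to\alpha\ne1$. The LASSO recovers both matrices if $\min(\alpha,1)>\psi+p$, where $\psi$ is an explicit curve of Donoho–Tanner type. Under the reverse inequality it fails for every tuning parameter (if $\alpha>1$, every one above the noise level). In the band $\psi<\min(\alpha,1)<\psi+p$ it recovers the sum of the matrices but not the matrices themselves, and the adaptive step loses a positive fraction of the true weights. For nonnegative weights a refit closes this band. No estimator tolerates a slower decay of the noise.

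*Key words and phrases.* Spatial weight matrices; adaptive LASSO; phase transition; reflection problem; restricted eigenvalue; lower bounds.

## 1 Introduction

A unit in a spatial panel may respond to the outcomes of other units or to their covariates. These are the global and the local spillovers, and separating them is a form of the reflection problem of Manski [1993]. Lam and Souza [2014] give each channel its own unknown weight matrix. They estimate both by penalized least squares, and replace instruments by the assumption that the noise variance decays. Their error bounds and sign consistency theorem need a restricted eigenvalue condition and $n=o(N)$ non-zero weights, which is fewer than one per row.

Related work mostly relies on instruments or on the reduced form. Rose [2018] identifies unknown global and local networks from sparsity, de Paula et al. [2025] identify one matrix that governs both channels, and Juodis et al. [2026] recover networks of bounded degree by instrumental variable screening. For a known network, Hayes and Levin [2024] show that peer effects become collinear as degrees grow. We know of no result that locates the breakdown of the two-matrix LASSO.

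In this paper we first observe that the restricted eigenvalue condition of Lam and Souza cannot hold together with their variance decay, so that a different analysis is needed. We then give one for random networks with $n\approx2pN^2$, under the Gaussian design and the small noise specified in section 4.1. The critical value of $\min(T,N)$ is

$$N\psi+pN .$$

For symmetric signs, $N\psi$ is the Donoho–Tanner sample size for finding the neighbours of a unit. A row has about $2pN$ non-zero weights, so deciding which matrix they belong to costs the LASSO **half an observation per weight**.

For a Gaussian design with independent columns, the threshold is due to Donoho [2006] and Donoho and Tanner [2009]; see also Amelunxen et al. [2014]. The universality theorems of Oymak and Tropp [2018] and Chen et al. [2026] do not cover our design, whose columns come in pairs with correlation $1-O(1/N)$. For coherent dictionaries and Gaussian measurements, März et al. [2020] express the threshold as a conic mean width and give upper bounds for it. Here the dictionary is generated by the unknown network itself, and we evaluate the threshold exactly.

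Sections 2 and 3 describe the model and the estimators. Section 4 contains the threshold and the lower bounds, and section 5 the refit. Section 6 lists what remains open, and section 7 contains the proofs.

## 2 The Model

We take the model of Lam and Souza with one covariate, whose coefficient they normalize to 1:

$$y_t=W_1^*y_t+W_2^*x_t+\epsilon_t,\qquad t=1,\dots,T. \tag{2.1}$$

Here $y_t,x_t,\epsilon_t\in\mathbb R^N$. We write $A=W_1^*$ and $B=W_2^*-I$. Both have zero diagonal and absolute row sums below 1.

For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. The symbol $\|\cdot\|$ denotes the Euclidean or the spectral norm, and $x_\pm=\max(\pm x,0)$.

## 3 Sparse Estimation of the Weight Matrices

The LASSO of Lam and Souza separates over rows. Row $i$ of $(\widetilde A,\widetilde B)$ is any solution $(\tilde a,\tilde b)$ of

$$\min_{a,b}\ \frac1{2T}\sum_{t=1}^T(y_{ti}-x_{ti}-a^\top y_t-b^\top x_t)^2+\gamma(\|a\|_1+\|b\|_1), \tag{3.1}$$

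subject to $a_i=b_i=0$ and $\|a\|_1,\|b\|_1\le1$. We have closed the constraints so that solutions exist.

Their adaptive LASSO $(\widehat A,\widehat B)$ follows Zou [2006]. It keeps $\gamma$ and the constraints, and uses the penalty

$$\gamma\sum_j\big(|a_j|/|\tilde a_j|^k+|b_j|/|\tilde b_j|^k\big),\qquad k\ge1. \tag{3.2}$$

An entry that is zero in the first step stays zero.

### 3.1 Example 1

Let $\Sigma$ be the population Gram matrix of the regressors. Assumption A8 of Lam and Souza requires $w^\top\Sigma w/\|w_R\|^2$ to be bounded away from zero, uniformly in $N$ and $T$, whenever $|R|\le n$ and $\|w_{R^c}\|_1\le c_0\|w_R\|_1$. Their constant satisfies $c_0\ge7$.

In the block of equation $i$, let $w$ be the coefficient vector of the $j$-th coordinate of $y_t-W_1^*y_t-W_2^*x_t$, where $j\ne i$. Let $R$ be the position of $y_{tj}$. Then $\|w_R\|=1$ and $\|w_{R^c}\|_1<3$, while

$$w^\top\Sigma w=\operatorname{var}(\epsilon_{tj}).$$

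This tends to zero by their assumption A2. So A2 and A8 are incompatible for every network with $n\ge1$. The same argument applies with several covariates.

## 4 Properties of the LASSO and Adaptive LASSO Estimators

### 4.1 Main assumptions and notations

**B1.** The $x_t$ are i.i.d. $N(0,I_N)$ and independent of $(A,B)$. Also $T/N\to\alpha\in(0,\infty)\setminus\{1\}$. We put $\bar\alpha=\min(\alpha,1)$.

**B2.** The pairs $(NA_{ij},NB_{ij})$, $i\ne j$, are i.i.d. copies of a fixed bounded exchangeable pair $(\mathsf a,\mathsf b)$. Non-zero values of $\mathsf a$ are bounded away from zero, and $E|\mathsf a|<1$. The densities

$$p=P(\mathsf a\ne0),\qquad \rho=P\big((\mathsf a,\mathsf b)\ne(0,0)\big)$$

satisfy $0<p<\rho<1$. One of the following holds.

- **(N)** $\mathsf a,\mathsf b\ge0$.
- **(S)** $\mathsf a\mathsf b\ge0$, and $(\mathsf a,\mathsf b)$ has the same law as $-(\mathsf a,\mathsf b)$.

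**B3.** With probability tending to one, $\max_iT^{-1}\sum_t\epsilon_{ti}^2\le\delta$, where $\delta=\delta_T>0$ and $N^2\delta\to0$.

Lam and Souza keep the weights fixed as $N$ grows. At positive density their row sum condition forces the average weight to be $O(1/N)$, as in B2. Assumption B3 allows arbitrary dependence in the noise, including dependence on the covariate.

If $\alpha<1$, every $\gamma>0$ is called *admissible*. If $\alpha>1$, we call $\gamma$ admissible when $\gamma\ge(\delta/N)^{1/2}$, which has the order of the noise level $(\delta/T)^{1/2}$.

Let $s=\operatorname{sign}(\mathsf a+\mathsf b)$, and let $z\sim N(0,1)$ be independent of $s$. Let $\mathcal V$ be the set of functions $f=f(z,s)$ with $|f|\le1$, $Ef=0$, and $f=s$ whenever $s\ne0$. Define

$$1-\psi=\sup_{f\in\mathcal V}\frac{(Ezf)_+^2}{Ef^2}, \tag{4.1}$$

with $\psi=1$ if $\mathcal V$ is empty. Since $Ezf=Ezf\mathbf 1_{\{s=0\}}$, the Cauchy–Schwarz inequality gives $\psi\ge\rho$.

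### 4.2 Example 2

When $\mathcal V$ is non-empty, (4.1) says that $\psi=\inf_{\lambda>0,f\in\mathcal V}E(z-\lambda f)^2$. In case (S), minimizing pointwise gives the Donoho–Tanner curve

$$\psi=\inf_{\lambda>0}\big\{\rho(1+\lambda^2)+(1-\rho)E(|z|-\lambda)_+^2\big\}.$$

In case (N) we have $\psi=1$ for $\rho\ge1/2$. For $\rho<1/2$,

$$\psi=\inf_{\lambda>0}\big\{\rho(1+\lambda^2)+(1-\rho)E(z-[z-\theta_\lambda]_\lambda)^2\big\}.$$

Here $[\cdot]_\lambda$ clips to $[-\lambda,\lambda]$, and $\theta_\lambda$ solves $\rho\lambda+(1-\rho)E[z-\theta_\lambda]_\lambda=0$.

The simulations of Lam and Souza suggest two independent nonnegative matrices, for which $\rho=2p-p^2$. At their density $p=0.05$, numerical evaluation gives $\psi\approx0.34$ and $\psi+p\approx0.39$. The threshold $\psi+p$ reaches 1 at $p\approx0.19$.

### 4.3 Main results

Positive constants $c,C$ depend only on $\alpha$, $k$ and the law of $(\mathsf a,\mathsf b)$, unless stated otherwise. The true rows are denoted by $a^*,b^*$. Their $L_1$ norms tend to $E|\mathsf a|>0$.

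**Theorem 1.** *Let B1–B3 hold. With probability tending to one, the following statements hold for all admissible $\gamma$ and all solutions of (3.1).*

*(i) If $\bar\alpha>\psi+p$, then*

$$\|\widetilde A-A\|_\infty+\|\widetilde B-B\|_\infty\le C(N\delta^{1/2}+N^{3/2}\gamma).$$

*(ii) If $\bar\alpha<\psi+p$, then $\|\tilde a-a^*\|_1+\|\tilde b-b^*\|_1\ge c$ in all but $o(N)$ rows.*

*(iii) If $\bar\alpha>\psi$, then*

$$\|(\widetilde A+\widetilde B)-(A+B)\|_\infty\le C(N^{-1/2}+N\gamma).$$

The bounds in (i) and (iii) tend to zero for $\gamma=(\delta/N)^{1/2}$. When $\alpha<1$ they also do so for the choice $\gamma\asymp\delta$ of Lam and Souza.

**Remark 1.** The term $p$ has a simple origin. The regressors $y_{tj}$ and $x_{tj}$ nearly coincide, and the LASSO keeps the one that is more correlated with the residual. A link in one matrix therefore imposes one random inequality on the residual, and a link in both matrices imposes one equation. A random inequality costs half a dimension, as in Cover [1965].

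**Theorem 2.** *Let B1–B3 hold.*

*(i) Suppose $\bar\alpha>\psi+p$. Let $\gamma$ be admissible and put $E_T=(N\delta)^{1/2}+N\gamma$. If*

$$N^{k+1}E_T^k\to0,\qquad \delta^{1/2}E_T^k=o(\gamma),\qquad N^{k+5/2}\gamma\to0,$$

*then $\operatorname{sign}(\widehat A,\widehat B)=\operatorname{sign}(A,B)$ with probability tending to one.*

*(ii) Suppose $\psi<\bar\alpha<\psi+p$. With probability tending to one, for every admissible $\gamma$, the adaptive LASSO sets at least $cN^2$ truly non-zero weights to zero.*

The conditions in (i) hold for $\gamma=(\delta/N)^{1/2}$ if $\delta=o(N^{-2k-4})$. They hold for $\gamma\asymp\delta$ if $\alpha<1$, $k\ge2$ and $\delta=o(N^{-k-5/2})$. We have not optimized these exponents. The failure statements in both theorems hold however small the noise is.

The rate in B3, by contrast, cannot be improved by any method.

**Theorem 3.** *Let B1 and B2 hold. Let the $\epsilon_t$ be i.i.d. $N(0,\delta I_N)$, independent of the covariate and the network, with $\liminf N^2\delta>0$. There is $c>0$, depending also on this lower limit, such that every estimator $\check A$ satisfies $P(\|\check A-A\|_\infty\ge c)\ge c$ for large $N$.*

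## 5 Practical Implementation

Theorem 1(iii) suggests using the LASSO only to find the links, and leaving the choice of matrix unpenalized. For each row $i$:

1. Solve (3.1) with $\gamma=N^{-3/2}$, and put $\widehat S=\{j:|\tilde a_j+\tilde b_j|>N^{-5/4}\}$.
2. Minimize the squared loss in (3.1) plus $\gamma\|b_{\widehat S^c}\|_1$, over $a$ supported in $\widehat S$ and $b$ with $b_i=0$.

Call the result $(\bar A,\bar B)$.

**Theorem 4.** *Let B1–B3 hold and $\bar\alpha>\max(\psi,2\rho)$. With probability tending to one,*

$$\|\bar A-A\|_\infty+\|\bar B-B\|_\infty\le C(N\delta^{1/2}+N^{-1/2}).$$

*In case (N), the condition reduces to $\bar\alpha>\psi$.*

For nonnegative weights, the extra half observation is thus a cost of the estimator and not of the model. For the independent matrices of Example 2 and $\alpha>1$, the refit works up to $p=1-2^{-1/2}\approx0.29$.

## 6 Conclusion

Under B1–B3 and admissible tuning, the LASSO of Lam and Souza handles a number of weights of order $N^2$, and it stops exactly at $\bar\alpha=\psi+p$. For the adaptive step we have proved failure in the band $\psi<\bar\alpha<\psi+p$. We make no claim about that step when $\bar\alpha\le\psi$, where its initial estimator is already inconsistent. Unequal densities, several or dependent covariates, and the best noise rate for sign consistency are not treated here.

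## 7 Appendix

An event has *overwhelming probability* if it fails with probability $O(N^{-2})$. Such events hold in all rows at once with probability tending to one. Except in the proof of Theorem 3, we work on the event in B3. All $o(\cdot)$ terms are uniform in the row, the admissible $\gamma$ and the solution.

Consider an $m\times l$ matrix, $m\ge l$, with i.i.d. centred subgaussian entries of unit variance. Theorem 1.1 of Rudelson and Vershynin [2009] bounds its smallest singular value:

$$P\big(s_{\min}\le x(\sqrt m-\sqrt{l-1})\big)\le(Cx)^{m-l+1}+e^{-cm}.$$

Combine this with the usual bound on the spectral norm. For fixed $\eta>0$ and $l+\eta N\le m\le CN$, with probability at least $1-e^{-cN}$,

$$\text{all singular values lie in }[c\sqrt N,C\sqrt N]. \tag{7.1}$$

**Notation.** Put $\mu=E(\mathsf a+\mathsf b)$, $\nu^2=\operatorname{var}(\mathsf a+\mathsf b)/N$ and $Q=\mathbf 1\mathbf 1^\top/N$. For $j\ne l$ let

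$$\Gamma_{jl}=(A_{jl}+B_{jl}-\mu/N)/\nu,$$

and fill the diagonal with independent copies. Then $\Gamma$ has i.i.d. centred entries of variance $1/N$, bounded by $C/\sqrt N$. With overwhelming probability,

$$\|\Gamma\|\le C,\qquad\|A-\mu Q/2\|\le C\nu,\qquad\|A\|_\infty,\|B\|_\infty\le1-c.$$

Let $U$ and $Z$ have rows $x_t^\top/\sqrt T$ and $(y_t-x_t)^\top/\sqrt T$. By (2.1),

$$Z=UH^\top+F,\qquad H=(I-A)^{-1}(A+B),$$

where $F$ has rows $((I-A)^{-1}\epsilon_t)^\top/\sqrt T$. Since $\|(I-A)^{-1}\|_\infty\le C$, the rows of $H$ have norm at most $C\nu$ and the columns of $F$ have norm at most $C\sqrt\delta$. Hence $\|F\|\le C\sqrt{N\delta}=o(\nu)$.

If $T<N$, the row space of $U$ is uniformly distributed. We realize it as $\ker\Omega$, where $\Omega$ is $(N-T)\times N$ with i.i.d. $N(0,1/N)$ entries and $(U,\Omega)$ is independent of the network and of $\Gamma$. If $T>N$, then $\Omega$ has no rows. By (7.1), the non-zero singular values of $U$, of $U$ with one column deleted, and of $\Omega$ lie in $[c,C]$.

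Fix a row $i$. Let $S_1,S_2$ be the supports of $a^*,b^*$, let $S=S_1\cup S_2$, and let $s_j=\operatorname{sign}(a_j^*+b_j^*)$. These depend only on row $i$ of the network, so they are independent of $U$, $\Omega$ and the other rows of $\Gamma$. With overwhelming probability, the frequency of each pair of signs in row $i$ is within $N^{-1/4}$ of its probability.

**Lemma 1.** *With overwhelming probability, for every $w$ there is a constant vector $g$, equal to zero if $\mu=0$, such that*

$$\mu\|Qw\|\le C(\|g\|+\nu\|w\|),\qquad\|Hw-\nu\Gamma w-g\|\le C\nu(\|g\|+\nu\|w\|).$$

*The same holds with $H^\top,\Gamma^\top$ in place of $H,\Gamma$.*

*Proof of Lemma 1.* Put $\mu'=\mu/(1-\mu/2)$. Then $(I-A)^{-1}=I+\mu'Q/2+G$ with $\|G\|\le C\nu$. Also $A+B=\mu Q+\nu\Gamma+O(\nu^2)$ in spectral norm. Hence

$$H=\mu'Q+\nu\Gamma+\tfrac12\mu'\nu Q\Gamma+\mu GQ+O(\nu^2).$$

For $H$ take $g=\mu'Qw+\frac12\mu'\nu Q\Gamma w$. For $H^\top$ take $g=\mu'Qw+\mu QG^\top w$. The first bound follows at once. In each case the remainder is $O(\nu\mu\|Qw\|+\nu^2\|w\|)$, which gives the second. □

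The next lemma is a Lindeberg comparison in the manner of Chatterjee [2006] and Oymak and Tropp [2018]. Let $M$ be $m\times N'$, with $m\le2N$ and $N'\le N$. Its entries are independent and centred with variance $1/N$, and each is Gaussian or bounded by $C/\sqrt N$. Let $M^G$ be the matrix with all entries Gaussian.

Take a non-empty compact $V\subset[-1,1]^{N'}$, a vector $t\in\mathbb R^m$, and $K=\prod_jK_j$, where each $K_j$ is $\{0\}$, $[0,\infty)$ or $(-\infty,0]$. Put

$$\Phi(M)=\min_{v\in V}\sum_j\operatorname{dist}\big((Mv-t)_j,K_j\big).$$

**Lemma 2.** *With overwhelming probability, $|\Phi(M)-E\Phi(M^G)|\le N^{6/7}$. The probability bound is uniform in $V,t,K$.*

*Proof of Lemma 2.* Let $\eta=N^{-1/6}$. Smooth each distance by convolution at scale $\eta$. This changes it by at most $\eta$, and its $l$-th derivative is then at most $C\eta^{1-l}$ for $l=1,2,3$. Call the smoothed sum $L(v)$.

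Take an $\eta$-net $V_\eta\subset V$ in the maximum norm, of size at most $(3/\eta)^N$, and put

$$\Phi_\eta=-\eta\log\sum_{v\in V_\eta}e^{-L(v)/\eta}.$$

Since $E\|M\|\le C$, we have $E|\Phi-\Phi_\eta|\le C\eta N\log N$. Since $|v_j|\le1$, the third derivative of $\Phi_\eta$ in any one entry of $M$ is at most $C\eta^{-2}$.

Replace the entries by Gaussian ones, one at a time. The first two moments agree, so by Taylor's theorem the total change in $E\Phi_\eta$ is at most $CN^2N^{-3/2}\eta^{-2}$. Hence

$$|E\Phi(M)-E\Phi(M^G)|\le CN^{5/6}\log N.$$

A bounded entry changes $\Phi$ by at most $C/\sqrt N$, and $\Phi$ is $\sqrt m$-Lipschitz in the standardized Gaussian entries. McDiarmid's inequality and Gaussian concentration give $P(|\Phi-E\Phi|>x)\le4e^{-cx^2/N}$, which completes the proof. □

With $K^\circ$ the polar cone and $W=K^\circ\cap[-1,1]^m$, we have $\Phi(M)=\min_{v\in V}\max_{w\in W}w^\top(Mv-t)$. For independent standard Gaussian vectors $z,z'$, define

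$$\phi=\min_{v\in V}\max_{w\in W}\Big\{w^\top(\tau z'-t)-\|w\|\,z^\top v/\sqrt N\Big\},\qquad\tau=\|v\|/\sqrt N.$$

The Gaussian min-max theorem (Gordon [1988]; Thrampoulidis et al. [2014], inequalities (16) and (21)) states that, for every $x$,

$$P(\Phi(M^G)<x)\le2P(\phi\le x),\qquad P(\Phi(M^G)>x)\le2P(\phi\ge x). \tag{7.2}$$

The second inequality requires $V$ to be convex.

From now on, $M$ stacks $\Omega$ and the rows $s_j\Gamma_{j\cdot}$, $j\in S$. We take $K_j=[0,\infty)$ on $S_1\setminus S_2$ and $K_j=(-\infty,0]$ on $S_2\setminus S_1$. All other rows have $K_j=\{0\}$. Put $q=1-\bar\alpha+p$, so that $\bar\alpha>\psi+p$ if and only if $q<1-\psi$.

**Lemma 3.** *Suppose $\bar\alpha>\psi$. There is $\kappa\in(0,1)$ such that, with overwhelming probability, some vector $v$ satisfies*

$$v_S=s_S,\quad\max_{j\notin S}|v_j|\le1-\kappa,\quad|\mathbf 1^\top v|\le N^{4/5},\quad\|\Omega v\|=o(\sqrt N),\quad\max_{j\ne i}|(\Gamma v)_j|\le N^{1/3}.$$

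*If $\bar\alpha>\psi+p$, we can also arrange that $\|(\Gamma v)_S-w\|=o(\sqrt N)$ for some $w$ with $|w_j|\le N^{1/3}$ and*

$$s_jw_j\ge\kappa\ \text{ on }S_1\setminus S_2,\qquad s_jw_j\le-\kappa\ \text{ on }S_2\setminus S_1,\qquad w_j=0\ \text{ on }S_1\cap S_2.$$

*Proof of Lemma 3.* Suppose first that $\bar\alpha>\psi+p$, and condition on row $i$. By (4.1), some $f\in\mathcal V$ has $Ezf>(qEf^2)^{1/2}$.

Mix $f$ with a small multiple of the element of $\mathcal V$ that is constant on $\{s=0\}$. That constant has modulus below 1, because $\psi<1$ forces $\rho<1/2$ in case (N). So for some $\kappa>0$ we may assume that

$$|f|\le1-\kappa\ \text{ on }\{s=0\},\qquad Ezf>(qEf^2)^{1/2}+\kappa.$$

Let $V$ be the convex set defined by the first three conditions of the lemma. Put $t_j=\kappa$ on $S_1\setminus S_2$, $t_j=-\kappa$ on $S_2\setminus S_1$, and $t_j=0$ elsewhere. With probability tending to one, the vector $v_j=f(z_j,s_j)$ lies in $V$. Writing $\Pi$ for the projection on $K^\circ$,

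$$\|\Pi z'\|^2/N\to(1-\bar\alpha)+(2p-\rho)+\tfrac12\cdot2(\rho-p)=q.$$

At this $v$, the expression in $\phi$ is at most

$$\|w\|\big(\tau\|\Pi z'\|+\kappa\sqrt N-z^\top v/\sqrt N\big)\le0.$$

By (7.2), $\Phi(M^G)\le1$ with probability tending to one, uniformly over rows $i$ with typical frequencies. Lemma 2, applied to $M^G$ and to $M$, gives $\Phi(M)\le3N^{6/7}$ with overwhelming probability.

Now let $v$ minimize over $V$ the function

$$\sum_j\operatorname{dist}\big((Mv-t)_j,K_j\big)+N^{-1/4}\sum_{j\ne i}|(\Gamma v)_j|.$$

The minimum is at most $4N^{6/7}$. Group the terms into one nonnegative summand for each row of $\Omega$ or $\Gamma$.

Let $v'$ minimize the function with one summand removed. Comparing the two minima shows that this summand is no larger at $v$ than at $v'$. But $v'$ is independent of the corresponding row and $\|v'\|\le\sqrt N$. By the subgaussian tail bound, all summands at $v$ are therefore at most $\log N$, with overwhelming probability.

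Hence $|(\Gamma v)_j|\le N^{1/4}\log N$ for $j\ne i$, and the squared distances sum to at most $4N^{6/7}\log N=o(N)$. Take $w$ to be the point nearest to $(\Gamma v)_S$ that satisfies the three sign conditions.

If only $\bar\alpha>\psi$ is assumed, use the same proof with $M=\Omega$ and $q=1-\bar\alpha$. □

**Lemma 4.** *Let $S_0$ be $\emptyset$, $S_1\cap S_2$ or $S$, and suppose that $\bar\alpha$ exceeds $\rho$, $2p$ or $2\rho$ respectively. With overwhelming probability, for all $h$, all $d$ with $d_i=0$, and all constant vectors $g$,*

$$\|h\|+\nu\|d\|+\|g\|\le C\|U(h+\nu\Gamma^\top d+g)\|+CN^{-1/2}\big(\|h_{S^c}\|_1+\nu\|d_{S_0^c}\|_1\big).$$

*Proof of Lemma 4.* Absorb $\nu$ into $d$ and condition on row $i$. Fix $\eta>0$ with $|S|+|S_0|\le(\bar\alpha-5\eta)N$, and let $0<\varepsilon<\eta$. Fix $J\supset S$ and $J_0\supset S_0$, each with at most $\varepsilon N$ further elements, and with $i\notin J_0$. First suppose that $h$ is supported in $J$ and $d$ in $J_0$.

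Split $J^c$ into $L_1$ and $L_2$, with $|L_1|\ge|J_0|+\eta N$ and $|L_2|\ge\eta N$. Let $G_l=(\Gamma^\top)_{L_lJ_0}$, and let $d^\circ$ minimize $\|G_1d^\circ-\mathbf 1\|$. By (7.1), $\|d^\circ\|\le C\sqrt N$, and for $g=\theta\mathbf 1$,

$$\|G_1d+\theta\mathbf 1\|\ge\|G_1(d+\theta d^\circ)\|\ge c\|d+\theta d^\circ\|.$$

The matrix $G_2$ is independent of $d^\circ$. Hoeffding's inequality gives $\mathbf 1^\top(\mathbf 1-G_2d^\circ)\ge|L_2|/2$, and so

$$\|G_2d+\theta\mathbf 1\|\ge c|\theta|\sqrt N-C\|d+\theta d^\circ\|.$$

With $\chi=h+\Gamma^\top d+g$, these bounds give $\|d\|+\|g\|\le C\|\chi_{J^c}\|$, and then $\|h\|\le C\|\chi\|$. The vector $\chi$ lies in a subspace of dimension at most $T-\eta N$ that is independent of $U$. By (7.1), $\|\chi\|\le C\|U\chi\|$.

All of this fails with probability at most $e^{-cN}$, with constants independent of $\varepsilon$. There are at most $\exp(C\varepsilon N\log(1/\varepsilon))$ pairs $(J,J_0)$, so for small $\varepsilon$ it holds for all of them.

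For general $h$ and $d$, put the $\lfloor\varepsilon N\rfloor$ largest entries of $h_{S^c}$ into $J$, and those of $d_{S_0^c}$ into $J_0$. The remaining entries have Euclidean norm at most $(\varepsilon N)^{-1/2}(\|h_{S^c}\|_1+\|d_{S_0^c}\|_1)$. The triangle inequality finishes the proof. □

For a candidate row $(a,b)$, put $d=a-a^*$ and $h=a+b-a^*-b^*$. The squared loss in (3.1) is $\|r\|^2/2$, where

$$r=e-Uh-Zd,\qquad e=(\epsilon_{ti})_{t\le T}/\sqrt T.$$

Let $g$ be the constant vector that Lemma 1 gives for $H^\top d$, and put $\Delta=\|h\|+\nu\|d\|+\|g\|$. Then

$$Uh+Zd=U(h+\nu\Gamma^\top d+g)+o(\Delta). \tag{7.3}$$

Also put $D=\|a\|_1+\|b\|_1-\|a^*\|_1-\|b^*\|_1$ and $\Lambda=\sum_j\Lambda_j$, where

$$\Lambda_j=|a_j|+|b_j|\quad(j\notin S),\qquad\Lambda_j=(s_ja_j)_-+(s_jb_j)_-\quad(j\in S).$$

Coordinate $j$ contributes $\Lambda_j$ to $D$ if $j\notin S$, and $s_jh_j+2\Lambda_j$ if $j\in S$.

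**Lemma 5.** *Suppose $\bar\alpha>\psi$. Put $\omega=0$ if $\bar\alpha>\psi+p$, and $\omega=1/N$ otherwise. On the events above, every solution of (3.1) with admissible $\gamma$ satisfies*

$$\Delta+\Lambda/\sqrt N\le C(\gamma\sqrt N+\sqrt\delta+\omega).$$

*Proof of Lemma 5.* Let $R=\|r\|+\sqrt\delta$. We first show that

$$D\ge c(\sqrt N\Delta+\Lambda)-C\sqrt N(R+\omega). \tag{7.4}$$

Take $v$ from Lemma 3. Coordinatewise, $D\ge v^\top h+\kappa\Lambda$. The vector $v$ is within $o(\sqrt N)$ of a vector $U^\top x$ with $\|x\|\le C\sqrt N$. Also $|v^\top g|=o(\sqrt N)\|g\|$. So (7.3) gives

$$D\ge\kappa\Lambda-\nu(\Gamma v)^\top d-C\sqrt NR-o(\sqrt N)\Delta. \tag{7.5}$$

*The case $\omega=1/N$.* We have $|d_j|\le C/N+|h_j|+2\Lambda_j$ and $d_i=0$. Since $\|\Gamma v\|_1\le CN$ and $|(\Gamma v)_j|\le N^{1/3}$ for $j\ne i$,

$$\nu|(\Gamma v)^\top d|\le CN^{-1/2}+o(\sqrt N\Delta+\Lambda),\qquad\nu\|d\|\le C/N+o(\Delta)+C\Lambda/\sqrt N.$$

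Apply Lemma 4 to $(h,0,g)$ with $S_0=\emptyset$, which is allowed because $\psi\ge\rho$. With (7.3) this gives $\Delta\le C(R+1/N+\Lambda/\sqrt N)$. Substitution in (7.5) proves (7.4).

*The case $\omega=0$.* The coordinates outside $S$ contribute $o(\Lambda)$ to $\nu(\Gamma v)^\top d$. On $S$ we may replace $\Gamma v$ by $w$, at a cost of $o(\sqrt N)\Delta$.

For $j\in S_2\setminus S_1$ we have $d_j=a_j$, so

$$-w_jd_j=|w_j|s_ja_j\ge\kappa|d_j|-2|w_j|\Lambda_j.$$

For $j\in S_1\setminus S_2$ we have $d_j=h_j-b_j$, so

$$-w_jd_j=|w_j|s_jb_j-w_jh_j\ge\kappa|d_j|-2|w_j|(|h_j|+\Lambda_j).$$

Let $S_0=S_1\cap S_2$. Since $\nu|w_j|=o(1)$, (7.5) becomes

$$D\ge\tfrac\kappa2\Lambda+\kappa\nu\|d_{S\setminus S_0}\|_1-C\sqrt NR-o(\sqrt N)\Delta.$$

Lemma 4 applies because $\psi+p\ge2p$. With (7.3) it gives

$$\sqrt N\Delta\le C\big(\sqrt NR+\Lambda+\nu\|d_{S\setminus S_0}\|_1\big),$$

and (7.4) follows again.

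Next, optimality gives

$$\tfrac12\|r\|^2+\gamma D\le C\gamma\sqrt{N\delta}. \tag{7.6}$$

For $\alpha>1$, compare with $(a^*,b^*)$ and use $\delta\le\gamma\sqrt{N\delta}$. For $\alpha<1$, choose $x$ with $x_i=0$, $Ux=e$ and $\|x\|\le C\sqrt\delta$. Then compare with $(a^*,b^*+x)$, which is feasible and has zero residual.

Finally, insert (7.4) into (7.6) and use $C\gamma\sqrt N\|r\|\le\frac12\|r\|^2+\frac12C^2\gamma^2N$. □

We turn to the lower bounds. For $v\in\mathbb R^N$ and $\theta\in\mathbb R$, put $\vartheta=v_i/\sqrt N$, $\zeta_j=s_j(\Gamma v)_j-\theta$, and

$$\Psi(v,\theta)=\|\Omega v\|_1+\sum_{j\in S_1}(\zeta_j)_-+\sum_{j\in S_2}(\zeta_j)_+.$$

The coordinate $v_i$ needs separate treatment because the diagonal entries are not estimated.

**Lemma 6.** *Suppose $\bar\alpha<\psi+p$. There are $c,C,\varepsilon_0>0$ such that, for each fixed $C_0$, the following hold with probability tending to one, for all $\theta$ and all $v$ with $\max_{j\ne i}|v_j|\le1$.*

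*(a) $\Psi(v,\theta)\ge cN(|\theta|+|\vartheta|)-CN$.*

*(b) $\Psi(v,\theta)\ge cN$, provided that $|\theta|+|\vartheta|\le C_0$, $\|v_S-s_S\|_1\le\varepsilon_0N$ and $\mu|\sum_{j\ne i}v_j|\le\varepsilon_0N$.*

*Proof of Lemma 6.* (a) Setting $v_j=0$ for $j\ne i$ changes $\Psi$ by at most $CN$. Let $\xi$ have the law of $\sqrt N\Gamma_{ji}$ and be independent of $(\mathsf a,\mathsf b)$. By exchangeability and the law of large numbers, the two sums in $\Psi$, divided by $N$, then converge together to

$$E\big[\mathbf 1_{\{\mathsf a\ne0\}}|\vartheta s\xi-\theta|\big].$$

The convergence is uniform on $|\theta|+|\vartheta|=1$. The limit is positive there because $\xi$ is non-degenerate. Homogeneity gives (a).

(b) Choose $\eta>0$ with $\sqrt q-\sqrt{1-\psi}\ge3\eta$. Let $V\subset[-1,1]^{N-1}$ be the set of vectors $(v_j)_{j\ne i}$ satisfying the last two conditions in (b). We may assume it is non-empty. For small $\varepsilon_0$, we have $\tau\in[\sqrt\rho/2,1]$ on $V$. We claim that, for small $\varepsilon_0$ and with probability tending to one,

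$$z^\top v/N\le(\sqrt{1-\psi}+\eta)\tau\qquad\text{for all }v\in V. \tag{7.7}$$

It suffices to prove this whenever the empirical law of $(z_j,s_j)$ is within $\varepsilon_0$ of the law of $(z,s)$ in quadratic Wasserstein distance. Suppose there are counterexamples with $\varepsilon_0\to0$ and $N\to\infty$. The empirical laws of $(z_j,s_j,v_j)$ have a subsequential limit $(z,s,v)$, with

$$|v|\le1,\qquad v=s\ \text{ on }\{s\ne0\},\qquad\mu Ev=0,\qquad Ezv>\big((1-\psi)Ev^2\big)^{1/2}.$$

Put $f=E[v\mid z,s]$, and in case (S) replace $f$ by $(f(z,s)-f(-z,-s))/2$. Then $f\in\mathcal V$, $Ezf=Ezv$ and $Ef^2\le Ev^2$. This contradicts (4.1) and proves (7.7).

Now fix $(\theta,\vartheta)$. Condition on row $i$ of the network and on column $i$ of $M$. Then $\min_V\Psi$ has the form of Lemma 2 for the remaining columns, with $t=\theta\mathbf 1_S-\vartheta\sqrt NM_{\cdot i}$. Put $x=\Pi(\tau z'-t)$.

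Unconditionally, a row of $\Omega$ contributes at least $\tau^2$ to $E\|x\|^2$. By exchangeability, an index $j\ne i$ contributes

$$E\big[\mathbf 1_{\{\mathsf a\ne0\}}(\tau z'_j+\vartheta s\xi-\theta)^2\big]\ge p\tau^2.$$

So for a large constant $L$, the law of large numbers shows that the clipped vector satisfies

$$\|[x]_L\|\ge(\sqrt q-\eta)\tau\sqrt N,$$

uniformly in $\tau\in[\sqrt\rho/2,1]$, with probability tending to one.

Take $w=[x]_L/L\in W$. Then $w^\top(\tau z'-t)\ge\|w\|\,\|[x]_L\|$, and (7.7) gives $\phi\ge cN$. Part (a) lets us restrict $(\theta,\vartheta)$ to a bounded set that does not depend on $C_0$, and $L$ and $c$ can be chosen uniformly on it.

By (7.2) and Lemma 2, $\min_V\Psi\ge cN/2$ with probability tending to one. Since $\Psi$ is $CN$-Lipschitz in $(\theta,\vartheta)$, a finite net completes the proof. □

The next lemma uses the optimality conditions to exclude a sign pattern. This is the idea behind the accessible sign vectors of Sepehri and Harris [2015] and Schneider and Tardivel [2020].

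**Lemma 7.** *Suppose $\bar\alpha<\psi+p$. There is $\varepsilon>0$ such that, with probability tending to one, no solution of (3.1) in row $i$ with admissible $\gamma$ has both of the following properties.*

1. *All but at most $\varepsilon N$ of the truly non-zero weights are estimated with their correct sign.*
2. *In case (N), $\|\tilde a\|_1<1$ and $\|\tilde b\|_1<1$.*

*Proof of Lemma 7.* Suppose there is such a solution. Let $m_1,m_2\ge0$ be the multipliers of the two norm constraints, and put

$$\lambda_l=\gamma+m_l,\qquad\lambda=\lambda_1/\lambda_2,\qquad v=U^\top r/\lambda_2,\qquad u=(U+Z)^\top r/\lambda_2.$$

The KKT conditions state that

$$u_j\in\lambda\,\partial|\tilde a_j|,\qquad v_j\in\partial|\tilde b_j|\qquad(j\ne i). \tag{7.8}$$

Also $\Omega v=0$ and $u-v=Hv+F^\top r/\lambda_2$.

If $\alpha<1$, then $\|r\|/\lambda_2\le C\|v\|$. If $\alpha>1$, the part of $r$ orthogonal to the columns of $U$ has norm at most $\|e-Fd\|\le C\sqrt\delta$, because $\|d\|_1\le2$. In both cases $\|r\|/\lambda_2\le C(\|v\|+\sqrt N)$, so that

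$$\|F^\top r\|/\lambda_2=o(1)(1+|\vartheta|).$$

Let $g$ be the vector that Lemma 1 gives for $Hv$. In case (N) we have $\lambda=1$, and we define $\theta$ by $g=-\nu\theta\mathbf 1$. In case (S) we have $g=0$, and we define $\theta$ by $\lambda-1=\nu\theta$. Put $\Theta=1+|\theta|+|\vartheta|$. By Lemma 1, the vector

$$\nu^{-1}\big(s_j(u_j-v_j)-(\lambda-1)\big),\qquad j\in S,$$

is within Euclidean distance $o(\sqrt N)\Theta$ of $\zeta$. By (7.8), its $j$-th entry is nonnegative if $s_j\tilde a_j>0$ and nonpositive if $s_j\tilde b_j>0$.

The exceptional weights contribute at most $\sqrt{2\varepsilon N}\|\zeta\|\le C\sqrt\varepsilon N\Theta$ to $\Psi$. Hence

$$\Psi(v,\theta)\le(C\sqrt\varepsilon+o(1))N\Theta. \tag{7.9}$$

For small $\varepsilon$, Lemma 6(a) now gives $\Theta\le C_0$, with $C_0$ independent of $\varepsilon$. It follows that $|\lambda-1|\le C\nu$ and, by Lemma 1, that $\|u-v\|\le C$ and $\mu|\sum_{j\ne i}v_j|\le C\sqrt N$. With (7.8) we obtain $\|v_S-s_S\|_1\le2\varepsilon N+o(N)$. For small $\varepsilon$, Lemma 6(b) contradicts (7.9). □

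*Proof of Theorem 1.* Lemma 5 holds in all rows at once. If $\bar\alpha>\psi+p$, it gives

$$\|\tilde a-a^*\|+\|\tilde b-b^*\|\le\|h\|+2\|d\|\le C\sqrt N\Delta\le C(\sqrt{N\delta}+N\gamma). \tag{7.10}$$

Multiplying by $\sqrt N$ proves (i). Part (iii) follows from Lemma 5 and $\|h\|_1\le\sqrt N\Delta$.

For (ii), the rows are exchangeable, so by Markov's inequality the conclusion of Lemma 7 holds in all but $o(N)$ of them. Non-zero weights have modulus at least $c/N$, and the true row sums are at most $1-c$. A solution whose $L_1$ error is below a small enough constant would therefore have both properties in Lemma 7. □

*Proof of Theorem 2.* (i) The first rate condition implies $NE_T\to0$. By (7.10), the adaptive weights are at most $CN^k$ on the true support and at least $cE_T^{-k}$ off it.

For a row $(a,b)$ supported on the true support, $h_{S^c}=0$, $d$ is supported in $S_1$, and $d_j=h_j$ on $S_1\setminus S_2$. Lemma 4 with $S_0=S_1\cap S_2$ and (7.3) give

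$$\|a-a^*\|+\|b-b^*\|\le C\sqrt N\|Uh+Zd\|. \tag{7.11}$$

Minimize the adaptive objective over such rows, without the norm constraints. Comparison with the true row gives

$$\|r\|^2\le\delta+C\gamma N^{k+1}\|e-r\|,$$

and so $\|r\|\le C(\sqrt\delta+\gamma N^{k+1})$. By (7.11), the estimation error is at most $C(\sqrt{N\delta}+\gamma N^{k+3/2})=o(1/N)$. The restricted solution is therefore feasible and has the correct signs.

Off the support, the derivative of the squared loss has modulus at most $C\|r\|=o(\gamma E_T^{-k})$. So the KKT conditions of the full problem hold, strictly off the support. With (7.11), this shows that the restricted solution is the unique solution.

(ii) Take a row in which the conclusion of Lemma 7 holds, and assume $\varepsilon<p$. Suppose that the adaptive LASSO sets at most $\varepsilon N/2$ of its true weights to zero. Then so does the LASSO. We derive a contradiction, which proves (ii) because this applies to all but $o(N)$ rows.

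*The tuning parameter is small.* The adaptive solution has at least $pN$ non-zero entries. Since $\|\tilde a\|_1+\|\tilde b\|_1\le2$, at least $pN/2$ of them have first-step modulus at most $4/(pN)$. The KKT conditions for the adaptive residual $\hat r$ give

$$\|(U+Z,\,U)^\top\hat r\|\ge c\gamma N^{3/2}.$$

Comparison with $a=b=0$ gives $\|\hat r\|\le CN^{-1/2}$. Hence $\gamma\le CN^{-2}$. By Lemma 5, the LASSO solution has $\sqrt N\Delta+\Lambda=o(1)$, and so $D=o(1)$.

*Property 2 holds.* In case (N), Lemma 1 gives $|\mathbf 1^\top d|\le C\sqrt N\Delta=o(1)$. Therefore

$$\|\tilde a\|_1\le\mathbf 1^\top\tilde a+2\Lambda=\|a^*\|_1+o(1)<1.$$

The same holds for $\tilde b$, because $\|h\|_1=o(1)$.

*Property 1 holds.* Let $n'$ be the number of true weights that the LASSO estimates with the opposite sign. By (7.8),

$$\begin{aligned}r^\top(e-r)={}&\lambda_1(\|\tilde a\|_1-\|a^*\|_1)+\lambda_2(\|\tilde b\|_1-\|b^*\|_1)\\&+\lambda_2\sum_{j\in S}\big\{|a^*_j|(\lambda-s_ju_j)+|b_j^*|(1-s_jv_j)\big\}\\ \ge{}&\gamma D+c(m_1+m_2)+c\gamma n'/N.\end{aligned}$$

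The last step uses complementary slackness.

The left side is at most $C\sqrt{N\delta}(\gamma+m_2)$. For $\alpha<1$ this follows from $\|r\|\le C\sqrt N\lambda_2$, which comes from (7.8) after deleting column $i$ of $U$. For $\alpha>1$ it follows from $r^\top(e-r)\le\delta/4$ and admissibility. Hence $n'=o(N)$, and Lemma 7 is contradicted. □

*Proof of Theorem 3.* Fix $i\ne j$. With probability $2(\rho-p)>0$, exactly one of $A_{ij},B_{ij}$ is non-zero. Condition on this event, on the non-zero value $w$, and on all other pairs, which we may assume give row sums at most $1-c$. By exchangeability, the link is equally likely to be in $A$ (model 1) or in $B$ (model 2).

Let $\pi=((I-A)^{-1})_{ji}$ under model 1. The determinant of $I-A$ in model 2 is $1+w\pi$ times that in model 1. The structural residuals differ only in equation $i$, by $w(y_{tj}-x_{tj})$. Under model 1,

$$E\epsilon_{ti}(y_{tj}-x_{tj})=\delta\pi,\qquad E(y_{tj}-x_{tj})^2\le C(1/N+\delta).$$

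The Kullback–Leibler divergence is therefore

$$\mathrm{KL}=T\Big\{w\pi-\log(1+w\pi)+\frac{w^2E(y_{tj}-x_{tj})^2}{2\delta}\Big\}\le C\Big(\frac1N+\frac1{N^2\delta}\Big)=O(1).$$

By the Bretagnolle–Huber inequality, $|\check A_{ij}-A_{ij}|\ge|w|/2$ with conditional probability at least $e^{-\mathrm{KL}}/4$.

So the number of entries with error at least $c/N$ has expectation at least $cN^2$. It is at most $N^2$, and hence exceeds $cN^2/2$ with probability at least $c/2$. On that event some row has $L_1$ error at least $c^2/2$. □

*Proof of Theorem 4.* The value $\gamma=N^{-3/2}$ is admissible for large $N$. Lemma 5 gives $\|h\|\le C/N$ in step 1, so

$$|\widehat S\setminus S|\le C\sqrt N,\qquad|S\setminus\widehat S|\le C.$$

Now let $h,d,r,\Delta$ refer to the solution of step 2. Compare it with the row obtained from the truth by moving $a_j^*$ into $b_j$ for each $j\in S\setminus\widehat S$. The columns of $Z$ have norm at most $C\nu$, so this row has residual norm at most

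$$\delta'=\sqrt\delta+CN^{-3/2}=o(1/N).$$

Optimality gives

$$\tfrac12\|r\|^2+\gamma\|h_{(S\cup\widehat S)^c}\|_1\le\tfrac12\delta'^2+\gamma\|h_{S\setminus\widehat S}\|_1\le\tfrac12\delta'^2+C\gamma\Delta.$$

Also $\|h_{\widehat S\setminus S}\|_1+\nu\|d_{S^c}\|_1\le CN^{1/4}\Delta$. Lemma 4 with $S_0=S$ and (7.3) yield

$$\Delta\le C\big(\delta'+\sqrt{\gamma\Delta}+N\delta'^2\big)+o(\Delta).$$

Hence $\Delta\le C\delta'$. The $L_1$ error of the row is at most $CN\Delta$, which is the stated bound.

Finally, consider case (N) with $\psi<1$, so that $\rho<1/2$. Given $s=0$, any $f\in\mathcal V$ has mean $-\rho/(1-\rho)$ and variance $\sigma^2\le(1-2\rho)/(1-\rho)^2$. Thus

$$\frac{(Ezf)^2}{Ef^2}\le\frac{(1-\rho)^2\sigma^2}{\rho/(1-\rho)+(1-\rho)\sigma^2}\le1-2\rho.$$

So $\psi\ge2\rho$, which proves the last claim. □
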